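# The Price of a Long Horizon for Structure Learning in Factored-state MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many episodes are needed to find an $\epsilon$-optimal policy in a factored-state MDP whose dynamic Bayesian network (DBN) structure is unknown. The MDP is time-homogeneous, with $n$ binary factors, $A$ actions, horizon $H$, a fixed bound $k\ge2$ on the number of parents, and a known return in $[0,1]$. When $H$ exceeds a constant multiple of $\ln n$ and $\epsilon$ is below an inverse polynomial in $nAH$, the answer is $An^k\min\{H,\sqrt n\}/\epsilon^2$, up to logarithmic factors. The cost thus grows linearly with the horizon until $H=\sqrt n$ and then levels off. The lower bound carries over to discounted learning in one long trial. The upper bounds use resets and are not computationally efficient.

## Introduction

A factored-state Markov Decision Process (MDP) describes $2^n$ states with few parameters, because each of its $n$ factors depends on at most $k$ others. Strehl, Diuk, & Littman (2007) showed that a reinforcement-learning agent need not be told which ones. Their SLF-Rmax algorithm makes a number of mistakes that scales as $n^{2k+3}$, times a polynomial in the horizon and the inverse accuracy.

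Diuk, Li, & Leffler (2009) reduced the factor $n^{2k}$ to $n^k$. Rosenberg & Mansour (2021) gave regret bounds and asked whether unknown structure makes the problem harder. Their lower bound, like those of Tian, Qian, & Sra (2020) and Chen et al. (2021), concerns known structure. The best episodic upper bound we know follows from Wang et al. (2024). It is the product of an eluder dimension and a log-covering number, which scale here as $n^k$ and $n$, so it gives $n^{k+1}/\epsilon^2$ episodes at every horizon.

One might expect the horizon to be irrelevant. Jiang & Agarwal (2018) conjectured that it costs a polynomial factor in tabular MDPs with total reward at most one, but the conjecture is false (Wang et al. 2020). Up to logarithms, the leading term there is that of a contextual bandit (Zhang, Ji, & Du 2021; Zhou et al. 2026).

We show that structure learning behaves differently. First, we prove that $\Omega(An^k\min\{H,\sqrt n\}/\epsilon^2)$ episodes are necessary for fixed $k\ge2$ and $H\ge C\ln n$. Second, we match both branches of the minimum up to logarithms. The branch $H$ is matched for polynomially small $\epsilon$, and the branch $\sqrt n$ for all $\epsilon$ below a constant. We count only experience and allow unlimited computation.

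The next section fixes notation. We then prove the lower bound, describe a forecasting tool, and use it to build one algorithm for short horizons and another for long ones. The last technical section treats decision trees and learning without resets.

## Background

**Definition 1** *States are vectors $x\in\{0,1\}^n$, there are $A\ge2$ actions, and an* **input** *is a pair $u=(x,a)$. A* **model** *$f$ assigns to each action $a$ and factor $i$ a parent set $S_f(a,i)$ of size $k$ and a probability $f_i(x,a)$ that depends only on those bits of $x$. Given $u$, the bits of the next state are independent with means $f_i(u)$.*

The true model is $p$. An episode starts in a known state, lasts $H$ steps, and produces a trajectory $\omega$ with inputs $u_1,\dots,u_H$. Its return is a known function $F(\omega)\in[0,1]$. This covers known nonnegative rewards whose total is at most one. Policies may use the history and may randomize. We write $J_f(\pi)=E_{f,\pi}F$.

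**Definition 2** *The* **sample complexity** *$N^*$ is the least number of episodes after which some algorithm, for every $p$, $F$ and start state, outputs with probability at least $0.9$ a policy $\pi$ with $J_p(\pi)\ge\max_{\pi'}J_p(\pi')-\epsilon$.*

Throughout, $k$ is fixed, $n\ge\max\{k,2\}$ and $\epsilon\le1/2$. Constants $c,C>0$ may depend on $k$ and change between uses. The notation $\tilde O$ hides powers of logarithms of all parameters. The notation $O^*$ also hides polynomials in $n$, $A$ and $H$.

Let $\mathrm{hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $\|X\|_P=(E_PX^2)^{1/2}$. If $\mathrm{hel}(P,Q)\le\kappa$, then the total variation distance is at most $\kappa$. The Cauchy–Schwarz and triangle inequalities also give

$$|E_PX-E_QX|\le\kappa(\|X\|_P+\|X\|_Q),\qquad \big|\|X\|_P-\|X\|_Q\big|\le\kappa\max|X|.\tag{1}$$

For probabilities $s,t$, let $d=d(s,t)=|\arcsin\sqrt s-\arcsin\sqrt t|$. Then $\sqrt{st}+\sqrt{(1-s)(1-t)}=\cos d$. Hence the next-state distributions of $f$ and $p$ at $u$ satisfy $\mathrm{hel}^2\le\sum_id(f_i(u),p_i(u))^2$. The identity $\sin^2\alpha-\sin^2\alpha'=\sin(\alpha-\alpha')\sin(\alpha+\alpha')$ gives

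$$|s-t|\le d(\sqrt s+\sqrt t)\le d(2\sqrt t+d),\qquad |s-t|\ge0.4\,d\max\{\sqrt t,d\}\ \text{ if }t\le\tfrac12.\tag{2}$$

## The Lower Bound

We hide a faint sign pattern behind one of about $n^k$ parent sets. The agent profits from the pattern only if it spells the pattern out in advance. A longer episode lets it spell more patterns, so each parent set takes longer to rule out.

**Theorem 1** *Let $k\ge2$, $n\ge C$, $H\ge C\ln n$ and $\epsilon\le c$. Then $N^*\ge cAn^k\min\{H,\sqrt n\}/\epsilon^2$, even when the reward is a single state bit.*

**Proof:** Let $r$ be the largest odd integer below $c\min\{H,\sqrt n\}$, and $m$ the largest power of two below $cn$. Label the actions with $\pm1$, using both labels.

*Construction.* A chain of factors along which a single 1 travels serves as a clock. A shift register stores the labels of past actions. A circuit of fan-in two whose wires join consecutive layers can be built with one factor per gate. (Rosenberg & Mansour, 2021, also pass rewards through layers of factors.) An episode runs as follows.

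1. The first $k\log_2m$ actions spell an address $j\in\{1,\dots,m\}^k$. The next $2r$ spell vectors $\mu,\nu\in\{\pm1\}^r$.
2. Decoders of size $O(m)$ and depth $O(\log m)$ feed $k$ arrays $z^1,\dots,z^k$ of $m$ factors. Their outputs are ANDed with a clock bit. At one time $t_0=O(\log n+r)$ after the spelling, $z^l$ has a single 1, in position $j_l$. At all other times the arrays are zero. If the action at time $t_0$ is $a$, the episode *pulls arm* $(j,a)$.
3. There are $r^2$ coin factors $y_{gh}\in\{\pm1\}$, redrawn at every step. A tree of adders reads them at time $t_0+1$ and decides whether $\sum\mu_g\nu_hy_{gh}>0$. Its output, ANDed with a clock bit, is the reward.

Level $l$ of the tree has $\lceil r^2/2^l\rceil$ adders of size $O(l^2)$ and depth $O(l)$. The tree therefore has size $O(r^2)$ and depth $O(\log^2r)$. For suitable constants, everything fits in $n$ factors and $H$ steps.

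In the *null model* the coins are always fair. The other models are indexed by an arm $\alpha=(j^*,a^*)$ and a rank-one sign matrix $\sigma=\mu^*\nu^{*\top}$. Under action $a^*$, coin $y_{gh}$ has parents $z^1_{j_1^*},\dots,z^k_{j_k^*}$, and its mean is $\lambda\sigma_{gh}$ when they all equal 1. Otherwise it is fair.

Pulling any arm other than $\alpha$ earns $1/2$ in expectation. Pulling $\alpha$ with the right signs earns at least $1/2+c_1\lambda r$ when $\lambda r\le1/2$. This is because the derivative in $\lambda$ of the majority probability is $\Omega(r(1-\lambda^2)^{r^2/2})$. Set $\lambda=3\epsilon/(c_1r)$. An $\epsilon$-optimal policy must then *favor* $\alpha$, meaning that it pulls $\alpha$ with probability above $1/2$. All models agree until the pull, so a policy favors at most one arm, and that arm does not depend on the model.

*Indistinguishability.* Suppose an algorithm uses $N$ episodes. Let $K=Am^k$ and $M=20N/K$. Let $\mathcal E_\alpha$ be the event that $\alpha$ is pulled at most $M$ times and is not favored by the output. In the null model, Markov's inequality gives $\sum_\alpha\Pr(\mathcal E_\alpha^c)\le K/20+1\le K/10$. Fix $\alpha$ with $\Pr(\mathcal E_\alpha)\ge0.9$.

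This event is determined by the first $\lfloor M\rfloor$ coin matrices drawn at $\alpha$, together with randomness whose law is the same in all models. Choose $\mu^*,\nu^*$ uniformly. The $\chi^2$ divergence of those matrices from their null law satisfies

$$1+\chi^2=E_{\sigma,\sigma'}\prod_{g,h}(1+\lambda^2\sigma_{gh}\sigma'_{gh})^{\lfloor M\rfloor}\le Ee^{\lfloor M\rfloor\lambda^2XY}\le(1-M^2\lambda^4r^2)^{-1/2}.$$

Here $X$ and $Y$ are independent sums of $r$ random signs. The last step bounds their moments by Gaussian moments and is valid for $M\lambda^2r<1$.

If $M\lambda^2r\le1/2$, the total variation distance is at most $\sqrt{\chi^2}/2<0.2$. For some $\sigma$ the algorithm then fails with probability at least $0.7$. Hence $N^*>K/(40\lambda^2r)=\Omega(Kr/\epsilon^2)$. □

## Forecasts and Consistent Models

Both algorithms use a standard online forecaster. For each pair $(a,i)$, it predicts the next bit with the Bayes mixture under a uniform prior on parent sets and table entries. Let $q_{t,i}$ be its forecast on the $t$th training transition.

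**Lemma 1** *Suppose there are at most $t_{\max}$ training transitions, chosen adaptively, and let $\beta=C\ln(nAt_{\max}/\delta)$. With probability at least $1-\delta$, the model $f=p$ satisfies, at all times and for all $a,i$,*

$$\sum_{t:\,a_t=a}d(f_i(u_t),q_{t,i})^2\le\beta.\tag{3}$$

**Proof:** Fix $(a,i)$, and let $R$ be the ratio of the forecaster's likelihood to that of $p$. The usual bound for Laplace's rule gives $R\ge\binom nk^{-1}(t_{\max}+1)^{-2^k}$. Since $\cos d\le e^{-d^2/2}$, the process $\sqrt R\exp(\sum d^2/2)$ is a supermartingale. Apply Ville's inequality and a union bound. □

Call a model *consistent* if it satisfies (3). We measure progress with determinants, as is usual for linear bandits (Abbasi-Yadkori, Pál, & Szepesvári 2011).

Let $\mathcal U$ be the space of polynomials of degree at most $k$ on $\{0,1\}^n$. It has dimension $O(n^k)$ and contains every function of $k$ bits. Let $\|g\|^2$ be the mean of $g^2$ over the cube. The parities form an orthonormal basis, so $g(x)^2\le\|g\|^2\dim\mathcal U$. Define

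$$V_a(g)=\|g\|^2+\sum_{t:\,a_t=a}g(x_t)^2.$$

For consistent $f$ and $f'$, the triangle inequality gives

$$V_a\Big(\arcsin\sqrt{f_i(\cdot,a)}-\arcsin\sqrt{f'_i(\cdot,a)}\Big)\le\beta':=4\beta+3.\tag{4}$$

For a positive quadratic form $V$ and a subspace $E$, let $\Phi(V,E)$ be the log-determinant of $V$ on $E$ in an orthonormal basis. For a list $W$ of states, let $V+W$ be the form $V(g)+\sum_{x\in W}g(x)^2$. The *leverage* of $W$ is $\ell_E(V,W)=\sum_{x\in W}\max_{g\in E}g(x)^2/V(g)$. Then

$$\ln(1+\ell_E(V,W))\le\Phi(V+W,E)-\Phi(V,E)\le\ell_E(V,W),\qquad 0\le\Phi(V_a,E)\le C\beta\dim E.\tag{5}$$

The first two inequalities hold because the difference is $\ln\det(I+M)$ for a positive semidefinite $M$ whose trace is the leverage.

## The Short-Horizon Algorithm

The algorithm first learns a coarse model $q$. It then estimates, for every trajectory, a first-order correction to the return, and plans in $q$ with the corrected return. Each correction is a single number, so we avoid paying for $n$ factors separately.

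No policy makes a trajectory more than $A^H$ times as likely as the uniformly random policy does, a fact also used by Kearns, Mansour, & Ng (1999). It therefore suffices for each estimate to fail with probability about $A^{-H}$. This costs a factor $H\ln A$.

**Theorem 2** *For every $k\ge1$,*

$$N^*=O\left(\frac{An^k\,(H\ln A+\ln(n/\epsilon))}{\epsilon^2}\right)+O^*(\epsilon^{-4/3}).$$

**Lemma 2** *Using $O^*(\kappa^{-2})$ episodes, one can find with probability at least $0.96$ a model $q$ whose trajectory distribution is within Hellinger distance $\kappa$ of that of $p$, under every policy.*

**Proof:** Take $\delta=0.01$ in Lemma 1. In each episode, choose two consistent models and a policy $\pi$ that maximize the Hellinger distance between trajectory distributions. Call the maximum the *diameter*. Run $\pi$ and train on the episode.

Suppose $p$ and $f$ are consistent. Replacing $f$ by $p$ one step at a time shows that their squared distance under $\pi$ is at most

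$$H\,E_{p,\pi}\sum_{h,i}d(f_i(u_h),p_i(u_h))^2.$$

Let $W_a$ list the states at which the episode takes action $a$. By (4), the sum is at most $nH\beta'\min\{1,\sum_a\ell_{\mathcal U}(V_a,W_a)\}$. By (5), the squared diameters therefore have expected total $O^*(1)$ over the episodes in which $p$ is consistent. The diameter never increases, so Markov's inequality finishes the proof. Any model that is consistent at the end can serve as $q$. □

**Proof of Theorem 2:** Let $M=(nAH\ln(e/\epsilon))^C$ and $\kappa=(\epsilon/M)^{2/3}$. For large $C$, every $O^*(\kappa^{3/2})$ error below is at most $\epsilon/10$, and every $O^*(\sqrt\kappa)$ is at most 1. Obtain $q$ from Lemma 2.

Apply (1) to $(p_i(u_h)-q_i(u_h))(x_{h+1}(i)-q_i(u_h))$, and again with $p$ and $q$ exchanged. This shows that, under either model and any policy,

$$E\|p(u_h)-q(u_h)\|^2\le4n\kappa^2.\tag{6}$$

*Step 1: linearizing the value.* Let $\psi(s)=\int_0^s(t(1-t)+\frac1{nH})^{-1/2}dt$, and set $g_i(u)=\psi(p_i(u))-\psi(q_i(u))$. The first two derivatives of $\psi$ are $O^*(1)$, and $\psi'\ge1$.

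Let $D=A\dim\mathcal U$. Let $\phi(x,a)\in\mathbb R^D$ hold the basis parities of $x$ in block $a$ and zeros elsewhere. Then $g(u)=G^\top\phi(u)$ for a $D\times n$ matrix $G$ with $\|G\|_F=O^*(1)$.

Let $v_h$ be the optimal expected return in $q$ given the history up to $x_h$, so that $v_{H+1}=F$. Given also $a_h$, let $m_h(s)$ be the mean of $v_{h+1}$ when the next bits have means $s\in[0,1]^n$. This function is multilinear with values in $[0,1]$. Define $\sigma_{h,i}=\partial_im_h(q(u_h))/\psi'(q_i(u_h))$. Taylor's theorem gives

$$m_h(p(u_h))-m_h(q(u_h))=\langle\sigma_h,g(u_h)\rangle+O^*(\|p(u_h)-q(u_h)\|^2).$$

By Bessel's inequality, $\|\sigma_h\|^2$ is at most $1/H$ plus the conditional variance of $v_{h+1}$ in $q$. Under any policy in $q$, the process $1-v_h$ is a submartingale in $[0,1]$, so these variances have expected total at most 1. Thus

$$E_{q,\pi}\sum_h\|\sigma_h\|^2\le2.\tag{7}$$

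Let $\Gamma=\sum_h(v_h-m_h(q(u_h)))\in[0,H]$. Telescoping gives $J_q(\pi)=v_1-E_{q,\pi}\Gamma$ and

$$J_p(\pi)=v_1-E_{p,\pi}\Gamma+E_{p,\pi}\sum_h\big(m_h(p(u_h))-m_h(q(u_h))\big).$$

The known set $\Pi=\{\pi:E_{q,\pi}\Gamma\le2\kappa\}$ contains the optimal policy of $p$, since $|J_p-J_q|\le\kappa$. For $\pi\in\Pi$ we have $E_{q,\pi}\Gamma^2\le2H\kappa$. Hence (1) and (6) yield

$$J_p(\pi)=E_{q,\pi}\Big[F+\sum_h\langle\sigma_h,g(u_h)\rangle\Big]+O^*(\kappa^{3/2}).\tag{8}$$

*Step 2: choosing an exploration policy.* We combine optimal design (Kiefer & Wolfowitz 1960) with outlier removal (Dunagan & Vempala 2004). For a set $\mathcal X$ of inputs, let

$$\Sigma(\mathcal X,\pi)=\kappa^4I+E_{q,\pi}\sum_{h:\,u_h\in\mathcal X}\phi(u_h)\phi(u_h)^\top.$$

Let $\mathcal X_0$ contain all inputs. Given $\mathcal X_j$, let $\rho_j$ maximize $\det\Sigma(\mathcal X_j,\pi)$, and call the resulting matrix $\Sigma_j$. Policies can be mixed, so first-order optimality gives $\mathrm{tr}(\Sigma_j^{-1}\Sigma(\mathcal X_j,\pi))\le D$ for all $\pi$. Form $\mathcal X_{j+1}$ by deleting the inputs with $\phi^\top\Sigma_j^{-1}\phi>1/\kappa$. In $q$, any policy makes at most $D\kappa$ expected visits to the deleted inputs.

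Stop at the first $j$ with $\det\Sigma_{j+1}\ge e^{-1/2}\det\Sigma_j$. The determinants lie in $[\kappa^{4D},(1+HD)^D]$, so $j=O^*(1)$. The eigenvalues $\lambda$ of $\Sigma_j^{-1}\Sigma_{j+1}$ sum to at most $D$, so $\sum(\lambda-1-\ln\lambda)\le1/2$. Each is therefore at least $1/4$.

Put $\rho=\rho_{j+1}$ and $\Sigma=\Sigma_{j+1}$. Let $\bar\phi$ equal $\phi$ on $\mathcal X_{j+1}$ and zero elsewhere. For all inputs and policies,

$$\bar\phi^\top\Sigma^{-1}\bar\phi\le4/\kappa,\qquad E_{q,\pi}\sum_h\bar\phi(u_h)^\top\Sigma^{-1}\bar\phi(u_h)\le D.\tag{9}$$

For a trajectory $\omega$, define

$$W=\sum_h\bar\phi(u_h)\sigma_h^\top,\qquad Y(\omega)=\langle W,G\rangle,\qquad w(\omega)=\|\Sigma^{-1/2}W\|_F.$$

The deleted inputs receive $O^*(\kappa)$ expected visits in total. By Cauchy–Schwarz and (6), Equation (8) remains true with $Y$ in place of the sum. By (7) and (9), $E_{q,\pi}w\le\sqrt{2D}$.

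*Step 3: estimating the correction.* Run $\rho$ for $N$ fresh episodes. Fix $\omega$. From an episode with inputs $u'_h$ and states $x'_h$, compute $c_h=W^\top\Sigma^{-1}\bar\phi(u'_h)$ and

$$Z=\sum_{h,i}c_{h,i}\,\psi'(q_i(u'_h))\,\big(x'_{h+1}(i)-q_i(u'_h)\big).$$

We have $\|c_h\|\le2w/\sqrt\kappa$ and $E_{q,\rho}\sum_h\|c_h\|^2\le w^2$. By (1), the same expectation under $p$ is at most $4w^2$.

The conditional mean of step $h$ of $Z$ is $\langle c_h,g(u_h')\rangle+O^*(\|c_h\|\,\|p(u_h')-q(u_h')\|^2)$. By (6), the remainders contribute $O^*(w\kappa^{3/2})$. By (1) and (6), changing measure from $p$ to $q$ in the main terms costs the same. Finally,

$$E_{q,\rho}\sum_h\langle c_h,g(u'_h)\rangle=\langle W,\Sigma^{-1}(\Sigma-\kappa^4I)G\rangle=Y+O^*(w\kappa^2).$$

So $Z$ has bias $O^*(w\kappa^{3/2})$.

The conditional variance of step $h$ is at most $\|c_h\|^2(1+nH\|p(u'_h)-q(u'_h)\|)$. By Cauchy–Schwarz, these variances have expected total at most $4w^2+O^*(w^2\sqrt\kappa)$. The sum of the conditional means has second moment $O^*(w^2\kappa)$. Hence $EZ^2=O(w^2)$.

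Split the episodes into $B=8\lceil H\ln A+\ln(500M/\epsilon)\rceil$ equal groups. Let $\hat Y(\omega)$ be the median of the group means of $Z$, clipped to $[-M,M]$, an interval that contains $Y$. By Chebyshev's and Hoeffding's inequalities,

$$|\hat Y(\omega)-Y(\omega)|\le w(\omega)\big(C\sqrt{B/N}+O^*(\kappa^{3/2})\big)$$

except with probability $e^{-B/8}$. Call $\omega$ *bad* if this bound fails.

*Step 4: planning.* By Markov's inequality, with probability $0.96$ the bad trajectories have mass at most $25e^{-B/8}$ in $q$ under the uniformly random policy. Under any policy their mass is then at most $25A^He^{-B/8}\le\epsilon/(20M)$. For all $\pi\in\Pi$ at once,

$$\big|J_p(\pi)-E_{q,\pi}[F+\hat Y]\big|\le C\sqrt{DB/N}+O^*(\kappa^{3/2})+\epsilon/10.$$

This is at most $\epsilon/2$ for some $N=O(DB/\epsilon^2)$. Output the policy in $\Pi$ that maximizes $E_{q,\pi}[F+\hat Y]$. □

## The Long-Horizon Algorithm

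Learning a product of $n$ coins takes order $n/\epsilon^2$ samples, but testing a proposed product takes only order $\sqrt n/\epsilon^2$ (Daskalakis & Pan 2017; Canonne et al. 2017). Our second algorithm lets the forecaster do the learning and tests it once per parent set in each phase. Turning such tests into confidence sets is an idea from nonparametric statistics (Robins & van der Vaart 2006). Here the tests must also cope with dependent steps inside an episode, without paying for its length.

Let $T\ge2$ be the number of episodes, $L=\lceil C\ln(nAHT)\rceil$ and $\theta=n^{-1/2}$. Use Lemma 1 with $t_{\max}=T^2H$ and $\delta=1/T$. The algorithm keeps a set $\mathcal C$ of models, fixed during each phase, and uses the following notions.

- Each forecast $q_{t,i}$ is *clipped* to the interval spanned by $\{f_i(u_t):f\in\mathcal C\}$. While $p\in\mathcal C$, this only reduces its error, so Lemma 1 still applies.
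- The *spread* of an input $u$ is the maximum of $d(f_i(u),f'_i(u))^2$ over $i$ and $f,f'\in\mathcal C$.
- A step with action $a$ is *calm* if the spreads of that episode's $a$-steps, up to and including it, total at most $\theta$.
- $W_a$ lists the calm $a$-steps in the training episodes of the current phase.
- A *block* is a pair $(a,S)$ with $|S|=k$.

When a block passes its test, every model $f$ must from then on satisfy

$$\sum_{i:\,S_f(a,i)=S}\ \sum_{t\in W_a}d(f_i(u_t),q_{t,i})^2\le\Lambda:=C\sqrt nL^7.\tag{10}$$

**Algorithm 1** Forecast and Test

Start with all models in $\mathcal C$. Repeat the following phase until $T$ episodes have been played, acting arbitrarily if $\mathcal C$ becomes empty.

1. Choose $f\in\mathcal C$ and a deterministic policy $\pi$ that maximize $J_f(\pi)$.
2. Draw $N\in\{1,\dots,T\}$ with $\Pr(N\ge j)=1/j$.
3. For $e=1,\dots,N$, run $L$ *test episodes* of $\pi$, each with a disposable copy of the forecaster. Then run one *training episode* of $\pi$ with the forecaster itself.
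4. Remove from $\mathcal C$ the models that violate (3), or that violate (10) for a block that passes its test.

### Testing a Block

**Lemma 3** *There is a test with the following property. If $p\in\mathcal C$ when a phase begins, then with probability at least $1-T^{-2}$, for every block $(a,S)$:*

1. *the block passes if $\sum_i\sum_{t\in W_a}d(p_i(u_t),q_{t,i})^2\le1$;*
2. *if the block passes, then $p$ satisfies (10).*

**Proof:** Fix a block. An *entry* of factor $i$ is a calm $a$-step, viewed with its forecast $q$, true mean $p$, outcome $y$ and error $d=d(p,q)$ for that factor. In any episode, the entries of a factor satisfy $\sum d^2\le\theta$.

Arrange the test episodes into $L$ *replicas*, each holding one episode for every $e$. Expectations below refer to one replica, conditional on $N$ and the training episodes. Under this conditioning all test episodes are independent.

*Selectors.* Let $b_0$ be the largest power of two not exceeding $\theta/(4TH)$. Divide $[0,1/2]$ into *buckets*: $[0,2b_0]$ with scale $b=b_0$, and $(b,2b]$ with scale $b=2b_0,4b_0,\dots,1/4$. Forecasts above $1/2$ are treated in the same way after exchanging the outcomes 0 and 1.

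A *selector* for factor $i$ consists of a setting $z$ of the bits in $S$, a bucket, a power of two $K\le2H$, and a half-line $\{q\le\tau\}$ or $\{q\ge\tau\}$. Here $\arcsin\sqrt\tau$ is a multiple of $\sqrt{b_0}/2$. From each episode, the selector picks the first $K$ entries of $i$ that match $z$ and whose forecasts lie in both the bucket and the half-line.

Let $\hat M$ be the number of entries it picks in the training episodes, and $M$ the expected number in a replica. Given the past, training episode $e$ has the same law as test episode $e$. The multiplicative Chernoff bound for adapted sequences therefore gives, except with probability $2e^{-L}$,

$$M\le2\hat M+2KL,\qquad\hat M\le2M+2KL.$$

Similarly, let $\hat s_i$ be the training sum of $d^2$ over the entries of $i$, and $s_i$ the expected sum in a replica. Each is at most twice the other plus $2\theta L$. There are polynomially many selectors and blocks, so we may assume that all these bounds hold.

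*The test.* A *type* consists of $z$, a bucket, $K$, a direction for the half-line, and a power of two $m_0\in[4KL,TH]$. There are $O(L^3)$ types. For each type and factor $i$, use the smallest half-line for which $\hat M_i\ge m_0$. If there is none, pick no entries. In both cases $\hat M_i/4\le M_i\le4\hat M_i$.

Put $\lambda_i=b\hat M_i+\theta$. For episode $e$ of a replica, let $Z_{e,i}=\lambda_i^{-1/2}\sum(y-q)$, summed over the picked entries. Compute

$$U=\sum_{e\ne e'}\langle Z_e,Z_{e'}\rangle.$$

The block passes if, for every type, the median of $U$ over the replicas is at most $C\sqrt nL^2$.

*Accuracy of $U$.* Let $\mu=\sum_eEZ_e$, $X=\|\mu\|^2$ and $R=\sqrt n+n^{1/4}\sqrt X$. Let $P_i$ and $Q_i$ be the expected sums of $p$ and $q$ over the picked entries. Then $Q_i\le8\lambda_i$ and $P_i-Q_i=\mu_i\sqrt{\lambda_i}$. So the numbers $\rho_i=(P_i+Q_i)/\lambda_i$ satisfy $\rho_i\le16+|\mu_i|/\sqrt\theta$, and $\|\rho\|_2=O(R)$.

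Split $Z_e$ into noise, from $y-p$, and drift, from $p-q$. Entries are picked before their outcomes are drawn, and different factors are drawn independently. The second-moment matrices of the noise thus sum to a diagonal matrix with entries at most $\rho_i$.

By (2) and Cauchy–Schwarz, $(\sum|p-q|)^2\le2\theta\sum(p+q)$ within an episode. The second-moment matrices of the drift therefore have total trace at most $2\theta\|\rho\|_1\le2\|\rho\|_2$.

It follows that $\Xi=\sum_eEZ_eZ_e^\top$ has $\|\Xi\|_F=O(R)$, and that $X-EU=\sum_e\|EZ_e\|^2=O(R)$. Writing $C_e$ for the covariance of $Z_e$,

$$\mathrm{Var}\,U=2\sum_{e\ne e'}\mathrm{tr}(C_eC_{e'})+4\sum_e(\mu-EZ_e)^\top C_e(\mu-EZ_e)\le10\|\Xi\|_F^2+8X\|\Xi\|_F.$$

By Chebyshev's inequality, $|U-X|\le X/2+O(\sqrt n)$ with probability at least $3/4$. The median obeys the same bound except with probability $e^{-L/8}$. Assume it does so for all types and blocks.

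*Part 1.* By (2), $|\mu_i|\sqrt{\lambda_i}\le2\sqrt{s_iQ_i}+s_i$, so $\mu_i^2=O(s_i+s_i^2/\theta)$. If $\sum_i\hat s_i\le1$, then $s_i\le2\hat s_i+2\theta L$ gives $X=O(\sqrt nL^2)$. The block passes when the constant in the test is large enough.

*Part 2.* If the block passes, then $X=O(\sqrt nL^2)$ for every type. Take a factor with $S_p(a,i)=S$. Its true mean is constant on each setting $z$.

Entries with $d<\sqrt{b_0}$ contribute at most $\theta$ to $s_i$, so suppose $s_i>\theta$. Classify the other entries by $z$, bucket, the sign of $q-p$, and a range $d\in[\Delta,2\Delta)$ with $\Delta=2^j\sqrt{b_0}$. There are $O(L^2)$ classes. Some class therefore has expected size $m>0$ with $s_i\le\theta+O(L^2m\Delta^2)$.

An episode has at most $\min\{H,\theta/\Delta^2\}$ entries of this class. Let $K$ be the least power of two that is at least this number. If $m\le32KL$, then $m\Delta^2=O(\theta L)$.

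Otherwise, choose a grid half-line that contains the class and lies at distance at least $\Delta/2$ from the true mean. Its selector has $M\ge m$, so $\hat M\ge m/4$. Consider the corresponding type with $m_0\in[m/8,m/4]$. The half-line it uses for $i$ lies inside ours. By (2), all the entries it picks have $p-q$ of one sign and of size at least $0.1\Delta\max\{\sqrt b,\Delta\}$. Hence

$$\mu_i^2\ge c\,\frac{\hat M_i^2\Delta^2\max\{b,\Delta^2\}}{b\hat M_i+\theta},\qquad\hat M_i\ge m/8.$$

If $b\hat M_i\ge\theta$, this gives $\mu_i^2\ge cm\Delta^2$. If not, it gives $\mu_i^2\ge c(m\Delta^2)^2/\theta$. In every case, $m\Delta^2=O(\theta L+\sum_{\text{types}}\mu_i^2)$.

Summing over these factors gives $\sum s_i=O(\sqrt nL^7)$. Since $\hat s_i\le2s_i+2\theta L$, Equation (10) follows. □

### Theoretical Analysis

**Theorem 3** *For $k\ge2$, the expected regret of Algorithm 1 over $T$ episodes is $\tilde O(\sqrt{An^{k+1/2}T})$. Consequently $N^*=\tilde O(An^{k+1/2}/\epsilon^2)$. The horizon enters only through logarithms.*

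We need a simulation lemma of a known kind (compare Wang et al. 2024).

**Lemma 4** *Let $w_h^2=\sum_id(f_i(u_h),p_i(u_h))^2$ and $\eta^2=E_{p,\pi}\min\{1,\sum_hw_h^2\}$, with $\pi$ deterministic. Then $|J_f(\pi)-J_p(\pi)|=O(\eta)$.*

**Proof:** Let $v_h$ be the expected return given the history if the episode continues in $f$. Run $\pi$ in $p$, stopping just before $\sum w_h^2$ exceeds 1. Such a stop has probability at most $\eta^2$. Let $\delta_h=v_{h+1}-v_h$ before the stop, and zero afterward.

The increment $\delta_h$ has mean zero under $f$. So (1) gives $|E_h\delta_h|\le w_h(2\sqrt{E_h\delta_h^2}+w_h)$, where $E_h$ is conditional expectation under $p$. Put $G=E\sum|E_h\delta_h|$. Telescoping $v_h^2$ gives $E\sum\delta_h^2\le1+2G$. Hence $G\le2\eta\sqrt{1+2G}+\eta^2$, so $G=O(\eta)$. The two values differ by at most $G+\eta^2$. □

**Proof of Theorem 3:** For the analysis, let the algorithm complete $T$ phases. Call a phase *sound* if the conclusions of Lemmas 1 and 3 hold through its end. All phases are sound with probability at least $1-2/T$, and $p$ stays in $\mathcal C$ through sound phases.

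*Accounts.* An *account* is a statistic $\xi\in[0,1]$ of an episode together with a capacity $\mathsf c\ge1$. It *fills* if $\xi$ totals at least $\mathsf c$ over the phase's training episodes. The law of $N$ ensures that

$$E\xi\le10\,\mathsf c\,(\Pr(\text{fills})+1/T).\tag{11}$$

To see this, let $N_0=\lceil4\mathsf c/E\xi\rceil\le5\mathsf c/E\xi$. If $N_0>T$, then (11) is immediate. Otherwise $N\ge N_0$ with probability $1/N_0$, and Chebyshev's inequality then fills the account with probability at least $1/2$.

Each block $B=(a,S)$ will *mark* some phases. Let $V_B$ be the form $V_a/\sqrt n$ with the lists $W_a$ of its marked phases added. Then $V_a/\sqrt n\le V_B\le2V_a$.

Consider a phase preceded only by sound phases, with optimistic model $f$. All forms are taken at its start. For action $a$, write $g_i=\arcsin\sqrt{f_i(\cdot,a)}-\arcsin\sqrt{p_i(\cdot,a)}$, and let $I_B=\{i:S_f(a,i)=S\}$. Open the following accounts.

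- For each action $a$, the statistic indicates that some $a$-step is not calm. The capacity is $\beta'\sqrt n$.
- For each block with $I_B\ne\emptyset$, the statistic is the sum of $g_i(x_h)^2$ over $i\in I_B$ and calm $a$-steps, truncated at 1. The capacity is $\mathsf c_B=1+\sum_{i\in I_B}V_B(g_i)$.

By (4), the block capacities of one action total at most $3n\beta'$. The statistics sum to at least $\min\{1,\sum_hw_h^2\}$. We claim that the accounts filled in sound phases have total capacity $\tilde O(An^{k+1/2})$.

*Action accounts.* If the account of $a$ fills, the spreads of the training $a$-steps total at least $\beta'$. By (4), their leverage on $\mathcal U$ is at least 1. By (5), this happens $\tilde O(n^k)$ times per action, which is within the claim.

*Exceptional phases.* Let $\mathcal Z_a$ be the span of the $n$ functions $\arcsin\sqrt{p_i(\cdot,a)}$. Call a phase *exceptional for $a$* if

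$$\sum_i\sum_{t\in W_a}d(p_i(u_t),q_{t,i})^2>1\qquad\text{or}\qquad\ell_{\mathcal Z_a}(V_a,W_a)>\frac1{4\sqrt n}.$$

The first case occurs at most $n\beta$ times, by (3). The second occurs $\tilde O(n^{3/2})$ times, by (5). Block accounts filled in exceptional phases thus contribute $\tilde O(An^{5/2})$. This is within the claim because $k\ge2$.

*Other phases.* If $B$ fills in a sound phase that is not exceptional for $a$, it marks that phase. Let $E_B$ be the sum of $\mathcal Z_a$ and the space of functions of the bits in $S$. Define

$$\Psi_B=\Phi(V_B,E_B)-\Phi(V_B,\mathcal Z_a).$$

By the Schur complement formula, $\Psi_B$ is the log-determinant of the form $g\mapsto\min_{z\in\mathcal Z_a}V_B(g+z)$ on the orthogonal complement of $\mathcal Z_a$ in $E_B$. That space has dimension at most $2^k$. The form only grows, and it lies between $\|g\|^2/\sqrt n$ and $2V_a(g)$. So $\Psi_B$ is nondecreasing and rises by $O(L)$ in all.

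When $B$ fills, some $g_i\in E_B$ has $\sum_{t\in W_a}g_i(x_t)^2>V_B(g_i)$. Adding $W_a$ therefore raises $\Phi(V_B,E_B)$ by at least $\ln2$. It raises $\Phi(V_B,\mathcal Z_a)$ by at most $\sqrt n\,\ell_{\mathcal Z_a}(V_a,W_a)\le1/4$. Hence each block marks $O(L)$ phases.

In a marked phase the forecast error on $W_a$ is at most 1, so the block passes and every later $f$ obeys (10). That phase thus contributes at most $2\Lambda+2$ to any later $\mathsf c_B$. It follows that

$$\mathsf c_B\le1+\sqrt n\beta'+O(L\Lambda)=\tilde O(\sqrt n).$$

There are $A\binom nk$ blocks, so the claim holds.

*Regret.* All the capacities in one phase total $\tilde O(An)$. This covers both the first unsound phase and the $1/T$ terms in (11). Therefore $E\sum\eta^2=\tilde O(An^{k+1/2})$, where the sum is over phases preceded only by sound phases.

By optimism and Lemma 4, each episode of such a phase has regret $O(\eta)$. The length of the phase is independent of the past and has mean $O(L^2)$. Cauchy–Schwarz over the $T$ phases gives the stated regret, and the failure event adds at most 2. For the bound on $N^*$, output the policy of a uniformly random episode and apply Markov's inequality. □

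Theorems 1, 2 and 3 together give the main result.

**Corollary 1** *Let $k\ge2$, $n\ge C$, $H\ge C\ln n$ and $\epsilon\le(nAH)^{-C}$. Then*

$$N^*=\tilde\Theta\left(\frac{An^k\min\{H,\sqrt n\}}{\epsilon^2}\right).$$

*If also $A$ is fixed, $H\le\sqrt n$ and $\epsilon\ge e^{-H}$, then $N^*=\Theta(n^kH/\epsilon^2)$, with no logarithmic gap. For $H\ge\sqrt n$, the displayed rate holds for all $\epsilon\le c$.*

## Different Modeling Assumptions

Strehl, Diuk, & Littman also allow each factor to follow a decision tree of depth $k$. Theorem 1 applies to this larger class, and so does Theorem 2. Any function of such a tree's output lies in $\mathcal U$, and Lemma 1 holds with a prior on the at most $n^{2^k}$ complete trees. Corollary 1 therefore holds for trees when $H\le\sqrt n$.

They work in one long discounted trial, and count as a mistake each timestep at which the algorithm's own policy is not $\epsilon$-optimal from the current state. The lower bound limits every guarantee of that form.

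**Corollary 2** *Let $k\ge2$, $n\ge C$, $1/(1-\gamma)\ge C\ln n$ and $\epsilon\le c$. Suppose an algorithm, possibly randomized, makes at most $\zeta$ mistakes with probability at least $0.95$ on every degree-$k$ factored-state MDP with discount $\gamma$. Then $\zeta=\Omega(An^k\min\{1/(1-\gamma),\sqrt n\}/\epsilon^2)$.*

**Proof:** Build the family of Theorem 1 with $H=\lfloor1/(1-\gamma)\rfloor$ and accuracy $4\epsilon$. Close the clock into a ring, so that the trial becomes a sequence of rounds of length at most $H$, each with one pull. Stop after a uniformly random number of rounds below $100(\zeta+1)$. With probability at least $0.9$, the next timestep is not a mistake. Since $\gamma^H\ge1/4$, the algorithm's policy for the coming round must then favor $\alpha$. The indistinguishability argument applies unchanged. □

## Conclusion

For fixed degree $k\ge2$, at least logarithmic horizon and high accuracy, the cost of episodic structure learning rises linearly with the horizon up to $\sqrt n$ and then levels off. Three questions remain. We have not shown that the lower-order term in Theorem 2 can be removed. Theorem 3 covers neither $k=1$ nor decision trees. Finally, both upper bounds rely on independent episodes, and we do not prove a matching upper bound for one long trial.
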